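# Local positivity implies Assumption (∗): Non-negative redundancy depends only on the source–target marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Research on Partial Information Decomposition (PID) is divided over Assumption (∗), the postulate that redundancy depends only on the joint distribution of each source with the target. We show that this postulate follows from non-negativity. Consider a redundancy function that is defined on all finite distributions and satisfies symmetry and self-redundancy. If its Williams–Beer atoms are non-negative for up to $k+1$ sources, then its $k$-source redundancy satisfies (∗) and is monotone in the Blackwell order. No continuity, identity property or invariance under relabelling is assumed. The proof rests on a fact about Shannon information: two finite variables with the same channel from the target can be joined by a chain of variables whose conditional mutual informations have arbitrarily small sum. We deduce that the two-source redundancies allowed by local positivity fill exactly the interval between the BROJA and minimum mutual information (MMI) values. All locally positive measures agree on a finite system if and only if its groups of sources are pairwise Blackwell comparable, as they are for exchangeable sources. On jointly Gaussian systems with a scalar target and finite mutual information, MMI gives the only locally positive decomposition.

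## 1 Introduction

Mutual information measures how much a set of sources reveals about a target, but not how that information is distributed among them. Two sensors may report the same fact, different facts, or fragments that are useful only together. Partial Information Decomposition, introduced by Williams and Beer [1], separates these contributions into atoms by means of a redundancy function $I_\cap$. The framework does not specify this function, and many competing proposals exist [2].

One lasting disagreement concerns Assumption **(∗)** of Bertschinger *et al.* [3]. Consider two noisy sensors of the same design. If their errors always coincide, they are copies, and all their information is redundant. Assumption **(∗)** says that the redundancy is unchanged when the errors are independent. It was proposed on decision-theoretic grounds, and it underlies both the measure $I_\cap^{\mathrm{BROJA}}$ [3, 4] and Barrett's derivation of $I_\cap^{\mathrm{MMI}}$ for Gaussian systems [5]. It has also been criticised for disregarding the actual dependence between the sources [6, 7], and several later measures abandon it [6, 8, 9, 10]. Both sides treat it as a modelling choice.

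A much more widely shared aim is Local Positivity **(LP)**, the requirement that all atoms be non-negative. The main results about **(LP)** are incompatibilities. Under relabelling invariance it conflicts with the identity property [11, 12] and the target chain rule [2, 12]. It also conflicts with a source chain rule [13]. On a single distribution, non-negativity only confines the redundancy of two sources between the positive part of the coinformation and the smaller mutual information [10, 14]. The stronger lower bound $I_\cap^{\mathrm{BROJA}}$ has been obtained by assuming **(∗)** [3, 14].

Liardi *et al.* [2] recently tabulated the properties of nineteen measures and asked whether relationships between these properties remain undiscovered. Assumption **(∗)** appears in none of the implications they collect. Yet the three measures in their table that are locally positive for any number of sources, $I_\cap^{\min}$ [1], $I_\cap^{\mathrm{MMI}}$ [5] and $I_\cap^{\mathrm{RDR}}$ [15], all satisfy it. In this work we prove that every locally positive measure must do so.

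### 1.1 Main contributions

For redundancy functions defined on all finite distributions, our contributions are the following.

- We prove that **(LP)** implies **(∗)** and Blackwell monotonicity. A data-processing inequality for redundant and unique information already suffices (Sec. 3.1).
- We identify the BROJA unique information as the shortest-path distance generated by conditional mutual information (Sec. 3.2).
- We determine the exact range of two-source redundancies allowed by **(LP)**, and characterise $I_\cap^{\mathrm{BROJA}}$ without assuming **(∗)** (Sec. 3.3).
- We characterise the finite systems whose decomposition is fixed by **(LP)** (Sec. 3.4).

We also show that, for Gaussian systems with a scalar target, non-negativity for three sources can replace **(∗)** in Barrett's theorem (Sec. 3.4). Formal statements and proofs are given in the appendices.

## 2 A brief guide to the properties involved

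### 2.1 Redundancy functions and atoms

As in [1, 2], a *redundancy function* assigns a real number $I_\cap(A_1,\dots,A_k;Y)$ to the joint law of its arguments and the target $Y$. Unless stated otherwise, it is defined for all finite variables, with no bound on the alphabets. We always assume Self-Redundancy **(SR)**, $I_\cap(A;Y)=I(A;Y)$, and symmetry in the sources **(S₀)**.

Given sources $X_1,\dots,X_n$, a *group* is a non-empty set $\mathbf a\subseteq\{1,\dots,n\}$, with joint variable $X_{\mathbf a}$. An *access structure* is a non-empty family $\mathcal U$ of groups that is closed under taking supersets. Its minimal elements form an antichain, so access structures index the nodes of the redundancy lattice [16]. The atoms $I_\partial(\mathcal U)$ are the unique solution of

$$
I_\cap(X_{\mathbf a_1},\dots,X_{\mathbf a_k};Y)=\sum_{\mathcal U\ni\mathbf a_1,\dots,\mathbf a_k}I_\partial(\mathcal U),\tag{1}
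$$

with one equation for each antichain $\{\mathbf a_1,\dots,\mathbf a_k\}$.

### 2.2 A summary of properties and measures

We use the following properties.

- **(LPⁿ)**: all atoms are non-negative in every system with at most $n$ sources. **(LP)** means **(LPⁿ)** for all $n$.
- **(∗)**: $I_\cap(A_1,\dots,A_k;Y)$ depends only on the laws of the pairs $(A_i,Y)$.
- **(SE)**, Subset Equality: an argument may be removed if another argument is a function of it.
- **(M₀)**, Monotonicity: **(SE)** holds, and adding an argument never increases $I_\cap$.
- **(EI)**, Equivalence-class Invariance: relabelling the sources or the target leaves $I_\cap$ unchanged.
- **(DP)**, Data Processing: whenever $X$ is a function of $\tilde X$,

$$
0\le I_\cap(\tilde X,A_2,\dots,A_k;Y)-I_\cap(X,A_2,\dots,A_k;Y)\le I(\tilde X;Y)-I(X;Y).\tag{2}
$$

For two sources, **(DP)** says that discarding part of a source increases neither the redundancy nor the unique information of that source. It makes no reference to a lattice.

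The BROJA unique information [3] is

$$
\mathrm{UI}(X\setminus X')=\min\bigl\{I(\tilde X;Y\mid X'):(\tilde X,Y)\overset d=(X,Y)\bigr\},
$$

where the minimum runs over all couplings of $\tilde X$ with $(X',Y)$. The two reference measures are

$$
I_\cap^{\mathrm{BROJA}}(X_1,X_2;Y)=I(X_1;Y)-\mathrm{UI}(X_1\setminus X_2),\qquad I_\cap^{\mathrm{MMI}}(A_1,\dots,A_k;Y)=\min_i I(A_i;Y).
$$

We write $X\preceq_Y X'$ for the Blackwell order [17]: the channel $p(x|y)$ is a garbling of the channel $p(x'|y)$.

## 3 Results

Table 1 summarises the new implications.

| Name | Implication | Setting |
|---|---|---|
| Prop. 2 | **(LPᵏ⁺¹)** $\Rightarrow$ **(DP)** | $k$ finite sources |
| Theo. 1 | **(DP)** $\Rightarrow$ **(∗)** and Blackwell monotonicity | $k$ finite sources |
| Theo. 3 | **(DP)**, **(SE)** $\Rightarrow I_\cap^{\mathrm{BROJA}}\le I_\cap\le I_\cap^{\mathrm{MMI}}$ | two finite sources |
| Theo. 4 | **(LP)** $\Rightarrow I_\cap=I_\cap^{\mathrm{MMI}}$ | finite, all groups Blackwell comparable |
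| Theo. 5 | **(LP)** $\Rightarrow I_\cap=I_\cap^{\mathrm{MMI}}$ | Gaussian, scalar target, finite information |

**Table 1: Implications proved in this work.** **(SR)** and **(S₀)** are assumed throughout.

### 3.1 Local positivity implies Assumption (∗)

Our main result is that **(LP)** implies **(DP)**, and **(DP)** implies **(∗)** (Prop. 2 and Theo. 1). More precisely, **(LPᵏ⁺¹)** forces

$$
I_\cap(X,A_2,\dots,A_k;Y)-I_\cap(X',A_2,\dots,A_k;Y)\le\mathrm{UI}(X\setminus X').\tag{3}
$$

The right-hand side vanishes when $X\preceq_YX'$. Replacing a source by a Blackwell-superior one therefore cannot lower the redundancy, however the new source is coupled to the others.

The measures $I_\cap^{\mathrm{DEP}}$ [8], $I_\cap^{\mathrm{IG}}$ [9] and $I_\cap^{\mathrm{RR}}$ [10] are non-negative for two sources and violate **(∗)** [2]. Hence none of them agrees with a function satisfying **(DP)**, and none has a non-negative extension to three sources. Our proof never changes the target. Giving up **(EI)**, which avoids the incompatibility of [11, 12], does not avoid **(∗)**.

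### 3.2 Unique information as a shortest path

Under **(DP)**, replacing $X$ by $X'$ lowers the redundancy by at most $I(X;Y\mid X')$. The replacement can also be made in stages, with these costs added up. We prove that, for every finite law of $(X,X',Y)$,

$$
\inf_{X=Z_0,Z_1,\dots,Z_K=X'}\ \sum_{t=0}^{K-1}I(Z_t;Y\mid Z_{t+1})=\mathrm{UI}(X\setminus X')\tag{4}
$$

(Theo. 2). On the left, the joint law of the endpoints and the target is held fixed. The right-hand side depends only on the two source–target marginals.

Small steps alone do not achieve this. Relabelling outcomes of total probability $\varepsilon$ generally costs order $\varepsilon$, and order $1/\varepsilon$ such steps are needed. Instead, we join each pair of letters by a path of length $m$, along which the posterior of $Y$ changes slowly. Outcomes that need a new label cross the path, while other outcomes shuttle back and forth on its edges. The shuttles are weighted so that a step reveals almost nothing about $Y$ beyond the current position. The total cost of the crossing is $O(1/m)$ (Lemma 1).

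### 3.3 The exact range of non-negative redundancy

Among two-source redundancy functions satisfying **(SE)** and **(DP)**, the smallest is $I_\cap^{\mathrm{BROJA}}$ and the largest is $I_\cap^{\mathrm{MMI}}$ (Theo. 3). This characterises the BROJA measure without decision problems, marginal constraints or a choice of order on the sources.

Requiring positivity for any number of sources does not narrow this interval. For each finite law of $(X_1,X_2,Y)$,

$$
\bigl\{I_\cap(X_1,X_2;Y):I_\cap\text{ satisfies }\mathbf{(LP)}\bigr\}=\bigl[I_\cap^{\mathrm{BROJA}}(X_1,X_2;Y),\ I_\cap^{\mathrm{MMI}}(X_1,X_2;Y)\bigr].\tag{5}
$$

The function attaining the lower end depends on the given law. If the positive probabilities $p(y)$ are pairwise distinct, Eq. (5) also holds with **(EI)** imposed. Some restriction is needed here, because **(LP)** and **(EI)** exclude the BROJA value on the uniform two-bit copy [11, 12].

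### 3.4 Systems with a unique non-negative decomposition

All locally positive measures give the same atoms on a finite system exactly when every two groups of sources are Blackwell comparable (Theo. 4).

This condition holds whenever permuting the sources preserves their joint law with the target. At most $n$ atoms are then non-zero. The atom accessible from any $r$ sources, and from no fewer, equals $I(X_r;Y\mid X_1,\dots,X_{r-1})$ (Cor. 1). For the majority of three independent fair bits, these atoms are approximately $0.189$, $0.311$ and $0.5$ bits, and the other fifteen vanish.

For jointly Gaussian systems with a scalar target and finite mutual information, **(LP)** forces the MMI decomposition, for any number of vector-valued sources (Theo. 5). The proof uses only Gaussian variables, so it also covers measures defined only on Gaussian systems.

## 4 Discussion

### 4.1 How far the hypotheses can be weakened

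Non-negativity for two sources does not imply **(∗)**, as $I_\cap^{\mathrm{DEP}}$ shows. A third source is therefore necessary.

On the other hand, much less than **(DP)** is needed. Let

$$
\Delta(X,X')=I(X;Y\mid X')+I(X';Y\mid X).
$$

Assumption **(∗)** follows as soon as replacing $X$ by $X'$ changes the redundancy by $o(\sqrt{\Delta})$, uniformly in $X$ and $X'$ (Prop. 1). This applies to signed decompositions too. The condition is sharp, since $O(\sqrt\Delta)$ does not suffice (Prop. 3).

### 4.2 Practical guidance for empirical applications

Under **(LP)**, noise correlations that preserve the source–target marginals can affect only the synergy of a two-source decomposition. An analysis in which such correlations should affect redundancy has to give up both **(DP)** and **(LP³)**.

Independent sources must also be allowed to be redundant. Every locally positive measure assigns about $0.311$ bits of redundancy to the AND of two independent fair bits.

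For the systems of Sec. 3.4, a practitioner who wants non-negative atoms has no further choice of measure to make. For other finite two-source systems, Eq. (5) gives the exact uncertainty due to that choice, and it is computed by one convex programme.

### 4.3 Related approaches

Rauh *et al.* proved monotonicity properties and a triangle inequality for $\mathrm{UI}$, a quantity built to satisfy **(∗)** [11, 18]. We derive **(∗)** from monotonicity, and their triangle inequality supplies the lower bound in Eq. (4). The passage from **(∗)** to the BROJA bound is due to Bertschinger *et al.* [3], and the passage from **(∗)** to Gaussian MMI is due to Barrett [5]. Kolchinsky [19] characterises a redundancy measure after choosing an order on the sources, whereas here Blackwell monotonicity is a conclusion.

Two ideas from other fields are related to our argument. Cherny and Grigoriev showed that convex risk measures on an atomless space that are monotone under conditioning are law invariant [20]. Our walk has a hidden direction of motion, as do the lifted Markov chains of Diaconis, Holmes and Neal [21]. We use neither result in the proofs.

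### 4.4 Limitations and future work

We assume that a redundancy depends only on the law of its own arguments and the target. The results do not cover schemes that solve the lattice equations separately for each system, in which the redundancy of two sources may depend on a third. Our auxiliary sources also have unbounded alphabets, so positivity on one fixed alphabet is not covered.

We have not determined the exact range under **(EI)** for targets with repeated probabilities, or the full set of attainable atoms for three or more sources.

## 5 Conclusion

For redundancy functions defined on all finite distributions, Assumption **(∗)** is a consequence of local positivity. The BROJA bound and monotonicity in the Blackwell order follow with it. Objections to **(∗)** are therefore also objections to non-negative atoms on the Williams–Beer lattice.

## A Notation and mathematical background

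All variables are finite, except in Remark 1 and Theo. 5. Logarithms are natural, $H_b$ is the binary entropy, and $XX'$ denotes the pair $(X,X')$. A variable is *drawn from* given variables if it is generated from them with fresh randomness, so that given them it is independent of everything introduced earlier.

The quantity $\mathrm{UI}(X\setminus X')$ depends only on the laws of $(X,Y)$ and $(X',Y)$. We use three known facts. The first two are from [3], and the third is [18, Prop. 2].

- **(U1)** $0\le\mathrm{UI}(X\setminus X')\le\min\{I(X;Y),I(X;Y\mid X')\}$. Moreover, $\mathrm{UI}(X\setminus X')=0$ if and only if $X\preceq_YX'$.
- **(U2)** $I(X;Y)-\mathrm{UI}(X\setminus X')=I(X';Y)-\mathrm{UI}(X'\setminus X)$.
- **(U3)** $\mathrm{UI}(X\setminus X'')\le\mathrm{UI}(X\setminus X')+\mathrm{UI}(X'\setminus X'')$.

## B Chains of sources

**Lemma 1.** *Let $X,X'$ take values in an alphabet of $q\ge2$ letters, with $(X,X',Y)\overset d=(X',X,Y)$. Let $m\ge2$ and $K\ge1$ be integers with $\delta=(q-1)m/K\le1/2$. Then finite variables $Z_0,\dots,Z_K$ can be drawn from $(X,X')$ so that*

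$$
\Delta(Z_t,Z_{t+1})\le\frac{\pi^2(q-1)}{K(m-1)}\qquad(0\le t<K),\tag{6}
$$

$$
\max\{\Delta(X,Z_0),\Delta(Z_K,X')\}\le2H_b(\delta)+2\delta\log q.\tag{7}
$$

*Proof.* Write $\nu_{ab}=P(X=a,X'=b\mid Y)$ and $\nu_a=\sum_b\nu_{ab}$. These are functions of $Y$, and $\nu_{ab}=\nu_{ba}$.

*Step 1: the walk.* Join each unordered pair of distinct letters by a path

$$
a=v_0^{ab},\ v_1^{ab},\ \dots,\ v_m^{ab}=b
$$

with $m-1$ new interior vertices, and set $v_j^{ba}=v_{m-j}^{ab}$. Edge $j$ of the path from $a$ to $b$ joins $v_{j-1}^{ab}$ and $v_j^{ab}$. It is also edge $m+1-j$ of the path from $b$ to $a$. For $1\le j\le m$, put

$$
h=\frac{\pi}{2(m-1)},\qquad\lambda_j=\cos^2\bigl((j-1)h\bigr),\qquad\eta=\frac1{K-1+(q-1)m}\le\frac1K.
$$

Then $\lambda_1=1$, $\lambda_{m+1-j}=1-\lambda_j$ and $\sum_j\lambda_j=m/2$.

Given $(X,X')=(a,c)$, choose the trajectory $(Z_0,\dots,Z_K)$ from the following list.

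- *Crossings*, if $c\ne a$. For each integer $s$ with $1-m\le s\le K-1$, with probability $\eta$, set $Z_t=v_{t-s}^{ac}$. Indices below $0$ are read as $0$, and indices above $m$ as $m$.
- *Shuttles.* For each letter $b\notin\{a,c\}$, each $j$, and each of the two endpoints of edge $j$ of the path from $a$ to $b$, with probability $\eta\lambda_j$, start at that endpoint and cross that edge at every step.
- *Rest*, if $c=a$. With probability $\eta(K-1)$, stay at $a$.

The shuttles for a given $b$ have total probability $\eta m$. The probabilities therefore add to $\eta[K+m-1+(q-2)m]=1$ if $c\ne a$, and to $\eta[K-1+(q-1)m]=1$ if $c=a$.

*Step 2: the law of one step.* Fix $0\le t<K$ and condition on $Y$. A move from $v_{j-1}^{ab}$ to $v_j^{ab}$ arises in exactly three ways:

- the crossing from $a$ to $b$ with $s=t-j+1$;
- one of the two shuttles on this edge with $X=a$ and $X'\ne b$;
- one of the two shuttles on this edge with $X=b$ and $X'\ne a$.

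Its probability is

$$
\eta\nu_{ab}+\eta\lambda_j(\nu_a-\nu_{ab})+\eta(1-\lambda_j)(\nu_b-\nu_{ba})=\eta w_j,\qquad w_j:=\lambda_j\nu_a+(1-\lambda_j)\nu_b.\tag{8}
$$

The coupling $\nu_{ab}$ has cancelled. Exchanging $a$ with $b$ and $j$ with $m+1-j$ shows that the reverse move has the same probability.

The walk never pauses at an interior vertex. It pauses at the letter $a$ if it rests there, if it is a crossing from $a$ with $s\ge t+1$, or if it is a crossing to $a$ with $s\le t-m$. The probability of this is

$$
\eta\bigl[(K-1)\nu_{aa}+(K-1-t)(\nu_a-\nu_{aa})+t(\nu_a-\nu_{aa})\bigr]=\eta(K-1)\nu_a.\tag{9}
$$

In particular, $(Z_t,Z_{t+1},Y)\overset d=(Z_{t+1},Z_t,Y)$, so $\Delta(Z_t,Z_{t+1})=2I(Z_{t+1};Y\mid Z_t)$.

*Step 3: the cost of one step.* By Eqs. (8) and (9) and $\lambda_1=1$, each step starting at the letter $a$ has probability equal to a constant times $\nu_a$. Given $Z_t=a$, the next position is therefore independent of $Y$. The letters contribute nothing to $I(Z_{t+1};Y\mid Z_t)$.

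From an interior vertex $v_j^{ab}$ there are two moves, with probabilities $\eta w_j$ and $\eta w_{j+1}$ given $Y$. Mutual information is at most the expected relative entropy to any fixed law, which we take to be a fair coin. The relative entropy of $(r,1-r)$ to a fair coin is at most its $\chi^2$ divergence, $(2r-1)^2$. With $0/0=0$, this vertex thus contributes at most

$$
\eta\,\mathbb E\frac{(w_j-w_{j+1})^2}{w_j+w_{j+1}}\le2\eta\,\mathbb E\bigl(\sqrt{w_j}-\sqrt{w_{j+1}}\bigr)^2\le2\eta h^2\,\mathbb E(\nu_a+\nu_b).
$$

For the last inequality, $\sqrt{w_j}$ is the Euclidean norm of $(\sqrt{\nu_a}\cos\theta,\sqrt{\nu_b}\sin\theta)$ at $\theta=(j-1)h$, and this curve has speed at most $\sqrt{\nu_a+\nu_b}$.

Each path has $m-1$ interior vertices, and $\sum_{\{a,b\}}(\nu_a+\nu_b)=q-1$. Hence

$$
I(Z_{t+1};Y\mid Z_t)\le2\eta h^2(m-1)(q-1)\le\frac{\pi^2(q-1)}{2K(m-1)},
$$

which proves Eq. (6).

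*Step 4: the endpoints.* The event $Z_0\ne X$ requires a shuttle or one of the $m-1$ crossings with $s<0$. Its probability is at most $\eta(q-1)m\le\delta$. Let $E$ be its indicator. Then

$$
I(X;Y\mid Z_0)\le H(E)+H(X\mid Z_0,E)\le H_b(\delta)+\delta\log q.
$$

Since $Z_0$ is drawn from $(X,X')$, we also have

$$
I(Z_0;Y\mid X)\le I(Z_0;X'\mid X)\le H(E)+I(Z_0;X'\mid X,E)\le H_b(\delta)+\delta\log q.
$$

The event $Z_K\ne X'$ requires a shuttle or one of the $m-1$ crossings with $s>K-m$, and the same bounds apply. This proves Eq. (7). ∎

**Proposition 1.** *Fix the law of $(W,Y)$. Let $F(X)$ be a real number defined for every finite $X$ jointly distributed with $(W,Y)$, and depending only on the law of $(X,W,Y)$.*

*(a) Suppose $|F(X)-F(X')|\le\omega(\Delta(X,X'))$ for all $X,X'$, where $\omega\ge0$ is non-decreasing and $\omega(s)/\sqrt s\to0$ as $s\downarrow0$. Then $F(X)$ depends only on the law of $(X,Y)$.*

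*(b) Suppose that, for all $X,X'$,*

$$
F(X)-F(X')\le I(X;Y\mid X').\tag{10}
$$

*Then the conclusion of (a) holds, and $F(X)-F(X')\le\mathrm{UI}(X\setminus X')$.*

*Proof.* (a) Draw $X^*$ from $Y$ through the channel $p(x|y)$ of $X$. The law of $(X^*,W,Y)$ is determined by the laws of $(X,Y)$ and $(W,Y)$, so it suffices to prove $F(X)=F(X^*)$.

Given $Y$, the variables $X$ and $X^*$ are independent and identically distributed. We may assume $q\ge2$ by adding an unused letter. Apply Lemma 1 with $K=Lm$, where $L\ge2(q-1)$ is an integer. Then $\delta=(q-1)/L$, and summing along the chain gives

$$
|F(X)-F(X^*)|\le2\,\omega\bigl(2H_b(\delta)+2\delta\log q\bigr)+Lm\,\omega\!\left(\frac{\pi^2(q-1)}{Lm(m-1)}\right).
$$

For fixed $L$, the last term is $Lm\cdot o(1/m)$ and vanishes as $m\to\infty$. The first term then vanishes as $L\to\infty$.

(b) Part (a) applies with $\omega(s)=s$. Draw $\tilde X$ from $(X',Y)$ so as to attain the minimum defining $\mathrm{UI}(X\setminus X')$. Then

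$$
F(X)=F(\tilde X)\le F(X')+I(\tilde X;Y\mid X')=F(X')+\mathrm{UI}(X\setminus X').\qquad∎
$$

## C Relations between PID properties

### C.1 Main implications

**Proposition 2.** *Let $k\ge2$. Property* **(DP)** *for $k$ sources holds if and only if every function $F(X)=I_\cap(X,A_2,\dots,A_k;Y)$ satisfies Eq. (10). It is implied by* **(LPᵏ⁺¹)**.

*Proof.* Under **(DP)**,

$$
F(X)-F(X')\le F(XX')-F(X')\le I(XX';Y)-I(X';Y)=I(X;Y\mid X').
$$

Conversely, applying Eq. (10) to the pairs $(X,\tilde X)$ and $(\tilde X,X)$ gives Eq. (2).

Now assume **(LPᵏ⁺¹)** and decompose the system with sources $X,X',A_2,\dots,A_k$, numbered in this order. By Eq. (1), an atom that occurs in $F(X)$ but not in $F(X')$ has $\{1\}\in\mathcal U$ and $\{2\}\notin\mathcal U$. In particular, it has $\{1,2\}\in\mathcal U$. As all atoms are non-negative,

$$
F(X)-F(X')\le\sum_{\mathcal U\ni\{1,2\},\ \mathcal U\not\ni\{2\}}I_\partial(\mathcal U)=I(XX';Y)-I(X';Y),
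$$

where the equality uses **(SR)**. ∎

**Theorem 1.** *Let $k\ge2$, and let $I_\cap$ be a redundancy function on all finite distributions that satisfies* **(LPᵏ⁺¹)**, *or merely* **(DP)** *for $k$ sources. Then its $k$-source redundancy satisfies* **(∗)** *and Eq. (3). In particular, it is non-decreasing in each source for the Blackwell order.*

*Proof.* By Prop. 2, we may apply Prop. 1(b) with $W=(A_2,\dots,A_k)$. This gives Eq. (3), and (U1) gives monotonicity. By **(S₀)**, the same holds for every argument.

Suppose two systems satisfy $(A_i,Y)\overset d=(A_i',Y)$ for all $i$. Realise them with a common target, conditionally independently given $Y$. Replace $A_i$ by $A_i'$ one index at a time. By Prop. 1(b), no replacement changes the redundancy. ∎

**Remark 1.** The conclusion **(∗)** extends to functions defined, and satisfying the same hypotheses, on all systems of random vectors with finite mutual information. Lemma 1 and Prop. 1(a) do not use the finiteness of $Y$ or $W$. For a general source $X$, choose finite quantisers $g_r$ with $I(g_r(X);Y)\to I(X;Y)$. Eq. (10) gives $F(g_r(X))\to F(X)$, and the same quantisers serve for any $X'$ with $(X',Y)\overset d=(X,Y)$.

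**Theorem 2.** *For every finite law of $(X,X',Y)$, Eq. (4) holds. The infimum runs over all $K\ge1$ and all extensions of this law by finite variables $Z_1,\dots,Z_{K-1}$.*

*Proof.* By (U3) and (U1), every chain costs at least $\mathrm{UI}(X\setminus X')$.

For the other direction, let $F(V)$ be the infimum of the costs of chains from $V$ to $X'$. It depends only on the law of $(V,X',Y)$, and $F(X')=0$. Given $V$ and $V'$, any chain from $V'$ to $X'$ can be drawn from $(V',X',Y)$ and preceded by $V$. Thus $F(V)\le I(V;Y\mid V')+F(V')$. Prop. 1(b) with $W=X'$ gives $F(X)\le\mathrm{UI}(X\setminus X')$. ∎

**Theorem 3.** *(a) Among two-source redundancy functions on all finite distributions that satisfy* **(SE)** *and* **(DP)**, *$I_\cap^{\mathrm{BROJA}}$ is the pointwise smallest and $I_\cap^{\mathrm{MMI}}$ the pointwise largest.*

*(b) Eq. (5) holds for every finite law of $(X_1,X_2,Y)$. Each value is attained by a function that also satisfies* **(M₀)**. *If the positive probabilities $p(y)$ are pairwise distinct, this function can be chosen to satisfy* **(EI)**.

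*Proof.* (a) By **(SE)** and Eq. (3),

$$
I(X_1;Y)=I_\cap(X_1,X_1;Y)\le I_\cap(X_2,X_1;Y)+\mathrm{UI}(X_1\setminus X_2),
$$

which is the lower bound. By **(DP)** and **(SE)**, $I_\cap(X_1,X_2;Y)\le I_\cap(X_1,X_1X_2;Y)=I(X_1;Y)$. The same holds for $X_2$, which gives the upper bound.

Both extremes satisfy **(SE)**, and $I_\cap^{\mathrm{MMI}}$ clearly satisfies **(DP)**. By (U2), (U3) and (U1),

$$
I_\cap^{\mathrm{BROJA}}(X,B;Y)-I_\cap^{\mathrm{BROJA}}(X',B;Y)=\mathrm{UI}(B\setminus X')-\mathrm{UI}(B\setminus X)\le I(X;Y\mid X'),
$$

so $I_\cap^{\mathrm{BROJA}}$ satisfies **(DP)** as well.

(b) Under **(LP)**, the unique atom of $X_1$ in a two-source system lies between $0$ and $I(X_1;Y\mid X_2)$. This gives **(SE)** for two sources. Prop. 2 and part (a) then place the redundancy in the stated interval.

To attain the lower end we use a sum of minima, in the manner of $I_\cap^{\min}$ [1]. Fix the given law of $(X_2,Y)$. For any source $A$ whose target has the law of $Y$, define

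$$
\varphi(A)=\mathrm{UI}(A\setminus X_2),\qquad\psi(A)=I(A;Y)-\varphi(A).
$$

Both are non-negative and depend only on the law of $(A,Y)$. If $A$ is a function of $B$, then (U3) and (U1) give $0\le\varphi(B)-\varphi(A)\le I(B;Y)-I(A;Y)$. So neither $\varphi$ nor $\psi$ decreases when a source is enlarged. Set

$$
R(A_1,\dots,A_k;Y)=\min_i\varphi(A_i)+\min_i\psi(A_i).
$$

For targets with any other law, take $\varphi=0$, so that $R=I_\cap^{\mathrm{MMI}}$. Then $R$ satisfies **(SR)**, **(S₀)** and **(M₀)**.

For any sources $A_1,\dots,A_n$ and any $u>0$, the family $\mathcal U_u=\{\mathbf a:\varphi(A_{\mathbf a})\ge u\}$ is empty or an access structure. Also, $\min_i\varphi(A_{\mathbf a_i})$ is the length of the set of $u>0$ for which $\mathcal U_u$ contains every $\mathbf a_i$. By uniqueness in Eq. (1), the first minimum contributes the length of $\{u>0:\mathcal U_u=\mathcal U\}$ to the atom $\mathcal U$. The same reasoning applies to $\psi$. Hence $R$ satisfies **(LP)**, and so does $I_\cap^{\mathrm{MMI}}$, as also shown in [2].

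Since $\varphi(X_2)=0$ and $\psi(X_1)=I_\cap^{\mathrm{BROJA}}(X_1,X_2;Y)\le I(X_2;Y)=\psi(X_2)$, the function $R$ attains the lower end. Convex combinations of $R$ and $I_\cap^{\mathrm{MMI}}$ fill the interval.

Finally, suppose the positive probabilities $p(y)$ are distinct. Every relabelling of $Y$ then has a unique probability-preserving bijection from its support to that of $Y$. Define $R$ for such targets by first applying this bijection. As $\varphi$ and $\psi$ are invariant under relabelling of sources, the resulting function satisfies **(EI)**. ∎

### C.2 Sharpness of the square-root condition

**Proposition 3.** *There is a two-source redundancy function that satisfies* **(M₀)** *and* **(LP²)**, *violates* **(∗)**, *and obeys*

$$
|I_\cap(X,B;Y)-I_\cap(X',B;Y)|\le\Delta(X,X')+H(Y)\sqrt{\Delta(X,X')}.
$$

*Proof.* Let $g(A,B)\in[0,1]$ be the expected total variation distance between the posteriors $P_{Y|A}$ and $P_{Y|B}$. Define

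$$
I_\cap=g\,I_\cap^{\mathrm{BROJA}}+(1-g)\,I_\cap^{\mathrm{MMI}}.
$$

It inherits **(M₀)** and **(LP²)** from the two measures [3, 5]. The triangle inequality through $P_{Y|XX'}$ and Pinsker's inequality give

$$
|g(X,B)-g(X',B)|\le g(X,X')\le\sqrt{\tfrac12I(X';Y\mid X)}+\sqrt{\tfrac12I(X;Y\mid X')}\le\sqrt{\Delta(X,X')}.
$$

Both measures satisfy Eq. (10) and take values in $[0,H(Y)]$, so the stated bound follows.

Let $Y$ be a fair bit. Let $A$ be $Y$ erased with probability $1/2$, and $B$ be $Y$ flipped with probability $1/10$. Any guess of $Y$ from $A$ errs with probability at least $1/4$, so $B\not\preceq_YA$. No garbling of $B$ ever reveals $Y$ with certainty, so $A\not\preceq_YB$. By (U1) and (U2), $I_\cap^{\mathrm{BROJA}}<I_\cap^{\mathrm{MMI}}$ for this pair. However,

$$
g(A,B)=\tfrac14+\tfrac45P(A\text{ is not erased},\ B\ne Y),
$$

which varies with the coupling. Thus **(∗)** fails. ∎

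## D Systems with a unique decomposition

**Theorem 4.** *Let $n\ge3$, let $I_\cap$ satisfy* **(LPⁿ)** *on all finite distributions, and consider a finite system with at most $n$ sources.*

*(a) For all groups $\mathbf a,\mathbf b$,*

$$
S(\mathbf a,\mathbf b):=\sum_{\mathcal U\ni\mathbf a,\ \mathcal U\not\ni\mathbf b}I_\partial(\mathcal U)\le\mathrm{UI}(X_{\mathbf a}\setminus X_{\mathbf b}).
$$

*Hence an atom vanishes unless its access structure is closed upwards in the Blackwell order.*

*(b) If every two groups are Blackwell comparable, the atoms are those of $I_\cap^{\mathrm{MMI}}$.*

*(c) Otherwise, there are two functions satisfying* **(LP)** *and* **(M₀)** *that decompose the system differently. They can be chosen to satisfy* **(EI)** *if the positive probabilities $p(y)$ are distinct.*

*Proof.* (a) If $\mathbf a\subseteq\mathbf b$, the sum is empty. If $\mathbf b\subset\mathbf a$, it equals $I(X_{\mathbf a};Y)-I(X_{\mathbf b};Y)$, and the bound follows from (U1) and (U2). In the remaining case, Eq. (1) gives

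$$
S(\mathbf a,\mathbf b)=I(X_{\mathbf a};Y)-I_\cap(X_{\mathbf a},X_{\mathbf b};Y).
$$

Since **(LP³)** implies **(SE)** and **(DP)** for two sources, Theo. 3(a) gives the bound.

(b) For each pair of groups, one of the two unique informations vanishes. By (U2), that of the group with the smaller mutual information does. Therefore

$$
I(X_{\mathbf a};Y)\le I(X_{\mathbf b};Y)\quad\Longrightarrow\quad S(\mathbf a,\mathbf b)=0.\tag{11}
$$

Given an antichain, let $\mathbf a_1$ be a member with least mutual information. By Eq. (11) and non-negativity, every access structure that contains $\mathbf a_1$ and has a non-zero atom contains the whole antichain. The sum in Eq. (1) is thus $I(X_{\mathbf a_1};Y)$.

(c) If $X_{\mathbf a}$ and $X_{\mathbf b}$ are Blackwell incomparable, then $\{\mathbf a,\mathbf b\}$ is an antichain and both unique informations are positive. The interval in Eq. (5) for this pair has positive length. Apply Theo. 3(b). ∎

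**Corollary 1.** *Under the hypotheses of Theo. 4, suppose that permuting the sources preserves their joint law with $Y$. Then the atom of $\{\mathbf a:|\mathbf a|\ge r\}$ is $I(X_r;Y\mid X_1,\dots,X_{r-1})$, and all atoms not of this form vanish.*

*Proof.* Here $X_{\mathbf a}\preceq_YX_{\mathbf b}$ whenever $|\mathbf a|\le|\mathbf b|$. By Theo. 4(a), only the stated access structures can have non-zero atoms. By Eq. (1), the first $r$ of these atoms add to $I(X_1\cdots X_r;Y)$. ∎

**Theorem 5.** *Let $I_\cap$ be a redundancy function on the jointly Gaussian systems with a scalar target and finite joint mutual information. If it satisfies* **(LPⁿ)** *on this class for some $n\ge3$, then every such system with at most $n$ sources has the atoms of $I_\cap^{\mathrm{MMI}}$. The sources may be vectors.*

*Proof.* We show that $I_\cap(A,B;Y)=I(A;Y)$ whenever $I(A;Y)\le I(B;Y)$. This gives Eq. (11) when neither group contains the other. For nested groups Eq. (11) is immediate, and the proof of Theo. 4(b) then applies.

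Non-negativity gives $0\le I_\cap(A,B;Y)\le I(A;Y)$, so we may assume $I(A;Y)>0$. To simplify notation, let $Y$ be standard normal. Put $F(X)=I_\cap(X,B;Y)$. The proof of Prop. 2 gives Eq. (10) whenever $(X,X',B,Y)$ is Gaussian and $I(XX'B;Y)<\infty$.

Rescaling $\mathbb E[Y|A]$ and $\mathbb E[Y|B]$ gives sufficient statistics $Y+N_A$ and $Y+N_B$, with centred noises independent of $Y$. Their variances satisfy $\sigma_A^2\ge\sigma_B^2>0$, and $I(A;Y)=\frac12\log(1+\sigma_A^{-2})$.

Fix $v>\sigma_A^2$. Add fresh independent Gaussian noises to $N_A$ and $N_B$ to obtain $M_A$ and $M_B$, both of variance $v$. Then $Y+M_A$ is drawn from $A$, and $Y+M_B$ is drawn from $B$. Let $G$ be a further independent centred Gaussian of variance $v$.

For $M\in\{M_A,M_B\}$, consider

$$
V_\theta=Y+M\cos\theta+G\sin\theta,\qquad0\le\theta\le\pi/2.
$$

Because of the fresh noise, $(M,G)$ has non-singular covariance given $(B,Y)$. So does $(V_\theta,V_{\theta+h})$ for $0<h\le\pi/2$. Hence $I(V_\theta V_{\theta+h}B;Y)<\infty$, and Eq. (10) applies.

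The average of $V_\theta$ and $V_{\theta+h}$ is $Y$ plus noise of variance $v\cos^2(h/2)$. Their difference is independent of this average and $Y$ jointly. Therefore

$$
I(V_\theta;Y\mid V_{\theta+h})=I(V_{\theta+h};Y\mid V_\theta)=\frac12\log\frac{1+1/(v\cos^2(h/2))}{1+1/v}\le-\log\cos\frac h2.
$$

Taking $K$ steps of size $h=\pi/(2K)$ gives

$$
|F(Y+M)-F(Y+G)|\le-K\log\cos\frac{\pi}{4K}\longrightarrow0.
$$

Thus $F(Y+M_A)=F(Y+M_B)$.

Since $I(Y+M_A;Y\mid A)=0$, Eq. (10) gives $F(A)\ge F(Y+M_A)$. Since $I(Y+M_B;Y\mid B)=0$, two-source non-negativity gives $F(Y+M_B)=I(Y+M_B;Y)$. Altogether,

$$
I_\cap(A,B;Y)\ge\tfrac12\log(1+1/v).
$$

Letting $v\downarrow\sigma_A^2$ completes the proof. ∎
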